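# How Far Ahead Must Traffic Information Look? A Sharp Stability Threshold for Logit Routing on Networks of Well-Mixed Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Route guidance based on true travel times can destabilize a transportation network, and existing guarantees typically require drivers to react weakly or slowly. We determine how far ahead the information must look for both requirements to become unnecessary. We consider arbitrary topologies, multiple origin-destination pairs with constant demand, well-mixed links without spillback, and logit routing with inertia time $1/\varepsilon$. A *forecast* is a bounded signal that equals a weighted average, over departure times, of the travel times that drivers experience when they follow it. If the weights are exponential with mean at least $1/\varepsilon$, every forecast drives the network to its set of equilibria, for every level of responsiveness. Such forecasts exist from every initial state, congested or not, when capacities are finite and the demand can be routed strictly below the jam discharge rates. The threshold is sharp. For every weighting with a smaller mean, including exact prediction of the trip that starts now, some two-route network oscillates forever.

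## I. Introduction

Navigation platforms change the traffic that they report on. Drivers adapt to an announcement with some inertia, and densities respond with a further lag. A basic question is whether a platform can stabilize this loop while telling the truth.

For a single origin-destination pair, convergence to a neighborhood of equilibrium is known when route preferences evolve much more slowly than densities [1], [2]. Without such a separation, real-time information can cause oscillations [3]. Garjani, Cherukuri, Jayawardhana and Monshizadeh [4] proposed to treat the information as a design variable. On parallel paths, they obtain a stable free-flow equilibrium for signals whose slopes are small relative to the drivers' responsiveness. These signals can differ from the true travel times, so credibility enters their design as a penalty. They leave general topologies and the congested regime open.

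It has long been argued that guidance should be predictive and consistent with the response that it induces [5], [6]. The closest convergence results concern Nash flows over time [7], [8], recently also with tolls [9]. Those results treat a single commodity in first-in-first-out point queues, and the users have no inertia. Anticipation through derivative action has been studied for population games, without traffic propagation [10].

*Contribution:* We extend the model of [4] to arbitrary multi-commodity networks of well-mixed links without spillback, and study bounded signals that report experienced travel times. The least mean look-ahead with which such signals guarantee convergence on every network is exactly the drivers' inertia time.

- Exponentially weighted forecasts that look at least this far ahead give convergence to the set of equilibria (Theorem 1). No small-gain condition or time-scale separation is needed, and outflows may decrease in congestion.
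- These forecasts exist from every initial state under finite capacities and strictly feasible demand (Theorem 2).
- Every averaging rule with a shorter look-ahead fails on some two-route network (Theorem 3). In particular, the information that underlies Nash flows over time is insufficient once drivers have inertia.

The main tool is an exact dissipation identity for experienced travel times. It shows that the network is counterclockwise in the sense of Angeli [11], a notion brought to population games in [12]. Its logarithmic storage function is related to Bramson's entropy for processor-sharing networks with fixed routing [13]. At equilibria, our Lyapunov function reduces to a dual traffic-assignment objective, as does the potential in [7]. Its relative-entropy term is standard for logit dynamics [14].

Section II states the problem, Section III contains the analysis, Section IV discusses design and an example, and Section V concludes.

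*Notation:* The vector $v^k$ collects the components of $v$ that belong to class $k$. Logarithms act componentwise, and $\mathrm i$ is the imaginary unit. For $\rho>0$, let $\varphi(\rho):=\rho-1-\log\rho$. This function is convex and nonnegative, and vanishes only at $1$.

## II. Problem Statement

### A. Traffic density-flow model

Consider finitely many links $e$ and driver classes $k$. Class $k$ has constant demand $\lambda_k>0$ and a finite set $\mathcal P_k$ of routes. Routes of different classes are treated as distinct. A route $P$ is a sequence of $n_P$ distinct links, and every link lies on some route. Link $e$ has density $x_e$ and outflow $f_e(x_e)$.

**Assumption 1.** For each link, $f_e(\xi)=\xi/\tau_e(\xi)$, where $\tau_e:\mathbb R_{\ge0}\to\mathbb R_{>0}$ is nondecreasing and globally Lipschitz.

Thus $\tau_e$ is the stationary transit time, as in [1], [2]. The assumption covers $\min\{\mu\xi,\bar f\}$ and $\bar f(1-e^{-\theta\xi})$. It also covers the Greenshields and triangular diagrams if their congested branches are floored at a positive discharge rate.

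Let $x_{P,i}\ge0$ be the density of route-$P$ vehicles on the $i$th link of $P$. The density $x_e$ is the sum of the $x_{P,i}$ located on $e$, and for these pairs we write $\tau_{P,i}:=\tau_e(x_e)$. Links are *well mixed*: each vehicle on $e$ leaves at rate $1/\tau_e(x_e)$. If $r_P$ is the fraction of class $k$ that takes $P\in\mathcal P_k$, then
$$
\dot x_{P,i}=q_{P,i-1}-q_{P,i},\qquad q_{P,0}:=\lambda_kr_P,\qquad q_{P,i}:=\frac{x_{P,i}}{\tau_{P,i}}\quad(1\le i\le n_P).\tag{1}
$$

A vehicle on the $i$th link of $P$ at time $t$ leaves it at a time $s\ge t$ with density
$$
\pi_{P,i}(t,s)=\frac1{\tau_{P,i}(s)}\exp\Big(-\int_t^s\frac{ds'}{\tau_{P,i}(s')}\Big).
$$
This integrates to one because densities grow at most linearly. The vehicle's mean remaining travel time, possibly infinite, is
$$
T_{P,i}(t)=\int_t^\infty\big(\tau_{P,i}(s)+T_{P,i+1}(s)\big)\pi_{P,i}(t,s)\,ds,\qquad T_{P,n_P+1}:=0.\tag{2}
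$$
Hence $T_P(t):=T_{P,1}(t)$ is the mean time actually spent in the network by drivers who depart on $P$ at time $t$.

### B. Information-based traffic dynamics

The platform announces a number $u_P(t)$ for each route. The probability vectors $r^k$ follow the logit dynamics
$$
\dot r^k=\varepsilon_k\big(\sigma^k(u^k)-r^k\big),\qquad \sigma_P:=\frac{e^{-\eta_ku_P}}{\sum_{P'\in\mathcal P_k}e^{-\eta_ku_{P'}}},\tag{3}
$$
with responsiveness $\eta_k>0$ and inertia time $1/\varepsilon_k>0$. For one class, single-link routes and $\varepsilon=1$, equations (1) and (3) are those of [4].

**Definition 1.** An *averaging rule* is a probability measure $\kappa$ on $\mathbb R$ with finite first moment. Its mean is its *look-ahead*. A *$\kappa$-forecast with bias $b$* is a bounded continuous signal $u$ such that, along the trajectory it generates,
$$
u_P(t)=b_P+\int T_P(t+\theta)\,\kappa(d\theta)\qquad\text{for all }P\text{ and }t.\tag{4}
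$$
It is *truthful* if the constant vector $b$ is zero. An *$h$-forecast* uses the exponential distribution $\kappa_h$ on $\mathbb R_{\ge0}$ with mean $h$, where $\kappa_0$ is the point mass at $0$.

Trajectories are defined for $t\ge0$, or on all of $\mathbb R$ if $\kappa$ gives weight to the past. A truthful $0$-forecast predicts the trip that starts now. If a driver revises her route at rate $\varepsilon$, a truthful $(1/\varepsilon)$-forecast predicts her average travel time until the next revision.

A state $(x,r)$ is *steady* if $q_{P,i}=\lambda_kr_P$ for all $P,i$. It is an *equilibrium* for the bias $b$ if, in addition,
$$
r^k=\sigma^k(b^k+T^k),\qquad T_P=\sum_{e\in P}\tau_e(x_e).\tag{5}
$$

**Problem 1.** Find the least look-ahead of an averaging rule whose forecasts drive the state to the set of equilibria, on every network and for every responsiveness. Determine when such forecasts exist.

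## III. Equilibrium and Stability Analysis

### A. Convergence to equilibrium

For $1\le i\le n_P$, define
$$
d_{P,i}:=T_{P,i}-T_{P,i+1},\qquad w_{P,i}:=d_{P,i}/\tau_{P,i},
$$
and set $w_{P,0}=w_{P,n_P+1}:=1$. We omit the index $P$ when working along one route.

**Lemma 1.** Let Assumption 1 hold and let $u$ be an $h$-forecast, $h\ge0$. Then $x$ is bounded, each $d_{P,i}$ stays between two positive constants, and
$$
\dot T_{P,i}=w_{P,i}-1,\qquad \dot d_{P,i}=w_{P,i}-w_{P,i+1},\qquad h\dot u_P=u_P-b_P-T_P.\tag{6}
$$
Moreover, $Z:=\sum_{P,i}x_{P,i}T_{P,i}$ satisfies
$$
\dot Z=\sum_Pq_{P,0}T_P-\sum_ex_e.\tag{7}
$$

*Proof.* The mean arrival times $A_i(t):=t+T_i(t)$ satisfy $A_i(t)=\int_t^\infty A_{i+1}(s)\pi_i(t,s)\,ds$. The exit time from a link exceeds $t$ and is stochastically increasing in $t$. By backward induction, each $A_i$ is nondecreasing and $A_i\ge A_{i+1}$. Then (4) gives
$$
T_{P,i}\le T_P\le u_P-b_P+h.
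$$
All $T_{P,i}$ are therefore bounded by some $T_{\max}$, and differentiating (2) and (4) gives (6).

Next, $\frac{d}{dt}(x_iT_i)=q_{i-1}T_i-q_iT_{i+1}-x_i$, which sums to (7). Hence $\dot Z\le T_{\max}\sum_k\lambda_k-Z/T_{\max}$, so $Z$ is bounded. Since $T_i\ge\tau_{\min}:=\min_e\tau_e(0)$, the densities are bounded, and so are the $\tau_i$. Finally,
$$
d_i(t)=A_i(t)-A_{i+1}(t)=\int_t^\infty w_{i+1}(s)\,e^{-\int_t^s1/\tau_i}\,ds\ \ge\ \tau_{\min}\inf w_{i+1}.
$$
Backward induction bounds each $d_i$ away from zero. ∎

We now assign one storage function to the network and one to each class:
$$
W:=\sum_{P,i}x_{P,i}\log d_{P,i}-\sum_e\int_0^{x_e}\log\tau_e(\xi)\,d\xi,
$$
$$
Q_k:=(r^k)^\top(u^k-b^k-T^k)-S_k+(h\varepsilon_k-1)R_k,
$$
where
$$
S_k:=-\frac1{\eta_k}\log\sum_{P\in\mathcal P_k}e^{-\eta_ku_P},\qquad R_k:=\frac1{\eta_k}\sum_{P\in\mathcal P_k}r_P\log\frac{r_P}{\sigma_P}.
$$
The corresponding nonnegative dissipation rates are
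$$
D:=\sum_P\sum_{i=0}^{n_P}q_{P,i}\,\varphi\Big(\frac{w_{P,i+1}}{w_{P,i}}\Big),\qquad J_k:=\frac{\varepsilon_k}{\eta_k}(r^k-\sigma^k)^\top(\log r^k-\log\sigma^k).
$$

**Lemma 2.** In the setting of Lemma 1, for $t>0$,
$$
\dot W=\sum_Pq_{P,0}\dot T_P-D,\qquad \dot Q_k=-(r^k)^\top\dot T^k-(h\varepsilon_k-1)J_k.
$$
Consequently, $V:=W+\sum_k\lambda_kQ_k$ satisfies
$$
\dot V=-D-\sum_k\lambda_k(h\varepsilon_k-1)J_k.\tag{8}
$$

*Proof.* We have $\partial W/\partial x_i=\log w_i$ and $x_i\dot d_i/d_i=q_i(1-w_{i+1}/w_i)$. The contribution of one route to $\dot W$ is therefore
$$
\sum_{i=1}^{n_P}\Big[(q_{i-1}-q_i)\log w_i+q_i\Big(1-\frac{w_{i+1}}{w_i}\Big)\Big]=q_0\log w_1-\sum_{i=1}^{n_P}q_i\,\varphi\Big(\frac{w_{i+1}}{w_i}\Big),
$$
by summation by parts. Since $\log w_1=\dot T_P-\varphi(w_1)$, the first identity follows.

For the second, omit $k$ and note that $r>0$ for $t>0$. We have $\dot S=\sigma^\top\dot u$ and $R=\eta^{-1}r^\top\log r+r^\top u-S$. Hence $\dot R=-J-(\sigma-r)^\top\dot u$. By (3) and (6),
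$$
\frac d{dt}\big[r^\top(u-b-T)-S\big]=(h\varepsilon-1)(\sigma-r)^\top\dot u-r^\top\dot T.
$$
Adding $(h\varepsilon-1)\dot R$ completes the proof. ∎

**Theorem 1.** Let Assumption 1 hold and let $h\ge1/\varepsilon_k$ for all $k$. Under every $h$-forecast, with any bias and from any initial state, $(x(t),r(t))$ is bounded and converges to the set of equilibria.

*Proof.* By (1), (3) and (6), $z:=(x,r,d,u)$ solves an autonomous, locally Lipschitz differential equation. For $t\ge1$ it stays in a compact set on which $d>0$ and $r>0$. By (8) and LaSalle's principle, its $\omega$-limit set consists of bounded solutions, defined on $\mathbb R$, along which $D=0$.

Along such a solution $q_{P,0}>0$, so (1) gives $q_{P,i}>0$ for all $i$ and all times. Thus $D=0$ forces $w_{P,i}\equiv1$. It follows that $T_{P,i}$ and $\tau_{P,i}=d_{P,i}$ are constant. The only bounded solution of the equation for $u$ is then $u=b+T$, and the only bounded solution of (3) on $\mathbb R$ is $r=\sigma(u)$. Finally, (1) is now a stable triangular linear system with constant coefficients and constant input. Its only bounded solution on $\mathbb R$ is its steady state. Every limit point is therefore an equilibrium. ∎

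### B. Uniqueness of equilibrium

When outflows decrease in congestion, several equilibria may exist. The following condition on a steady state $(x^*,r^*)$ excludes this:
$$
(\xi-x_e^*)\big(f_e(\xi)-f_e(x_e^*)\big)>0\qquad\text{for all }e\text{ and all }\xi\ge0,\ \xi\ne x_e^*.\tag{9}
$$
It always holds for strictly increasing outflows. For the other examples above, it holds at free-flow states whose link flows are below the jam discharge rates.

**Proposition 1.** Under Assumption 1, an equilibrium satisfying (9) is the only equilibrium for its bias.

*Proof.* Let $(x,r)$ be any equilibrium. By (9), the monotonicity of $\tau_e$, and (5),
$$
\begin{aligned}
0&\le\sum_e\big(f_e(x_e)-f_e(x_e^*)\big)\big(\tau_e(x_e)-\tau_e(x_e^*)\big)\\
&=\sum_k\lambda_k(r^k-r^{*k})^\top(T^k-T^{*k})=-\sum_k\frac{\lambda_k}{\eta_k}(r^k-r^{*k})^\top(\log r^k-\log r^{*k}).
\end{aligned}
$$
Hence $r=r^*$, and the link flows agree. Then (9) gives $x_e=x_e^*$, and $x_{P,i}=\lambda_kr_P\tau_{P,i}$ gives $x=x^*$. ∎

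### C. Existence of forecasts

Boundedness is part of Definition 1. We now show that it can be achieved, even when individual routes cannot carry their class's demand.

**Assumption 2.** Each $f_e$ is bounded, and there is a route split $\hat r$ such that
$$
\hat y_e:=\sum_k\ \sum_{P\in\mathcal P_k,\ e\in P}\lambda_k\hat r_P<\liminf_{\xi\to\infty}f_e(\xi)\qquad\text{for all }e.
$$

For nondecreasing outflows, the weak form of this inequality is necessary for any signal to keep densities bounded, as averaging (1) over time shows.

**Theorem 2.** Let Assumptions 1 and 2 hold and let $h\ge1/\varepsilon_k$ for all $k$. For every bias and every initial state, an $h$-forecast exists.

*Proof.* We cap the transit times at an integer $M$ and show that the cap is inactive for some $M$. Below, $C$ and $c$ denote positive constants independent of $M$, and $\bar n:=\max_Pn_P$.

*Step 1: the capped network.* Replace $\tau_e$ by $\tau_e^M:=\min\{\tau_e,M\}$, which satisfies Assumption 1. Then $0\le T_P\le\bar nM$ under any signal. Consider the signals whose components satisfy $0\le u_P-b_P\le\bar nM$ and are $(\bar nM/h)$-Lipschitz. They form a compact convex set in the topology of locally uniform convergence. The right-hand side of (4) maps this set into itself. The map is continuous, because solutions depend continuously on $u$ on bounded intervals and the kernels in (2) and (4) have uniform exponential tails. The Schauder–Tychonoff theorem gives a fixed point, which is an $h$-forecast for the capped network.

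If its trajectory never reaches the cap, it is a forecast for the original network. Suppose, for a contradiction, that for every $M$ some link reaches the cap at a time $t_M$.

*Step 2: uniform bounds.* The workload $Y:=\sum_{P,i}(n_P+1-i)x_{P,i}$ satisfies
$$
\dot Y=\sum_Pn_Pq_{P,0}-\sum_P\sum_{i\ge1}q_{P,i}\le C-\frac{Y}{\bar nM}.
$$
Thus $x_e\le CM$, and the outflows $\max\{f_e(x_e),x_e/M\}$ are at most $C$. Consequently, $x_{P,i}(t)$ and $\tau_e^M(x_e(t))$ are $C$-Lipschitz in $t$. By Assumption 2, there is also $\delta>0$ such that
$$
\xi\ge(\hat y_e+\delta)\,\tau_e^M(\xi)-C\qquad\text{for all }e\text{ and }\xi\ge0.\tag{10}
$$

*Step 3: the total dissipation is $o(M)$.* Since $\tau_e^M(x_e(t))\le C(1+t)$, the kernel $\pi_{P,i}(t,\cdot)$ has mass at most $((1+t)/(1+s))^{1/C}$ beyond $s$. Also, $\tau_{P,i}/M$ is at most one and tends to zero locally uniformly in $t$. Backward induction in (2) gives $T_{P,i}/M\to0$ locally uniformly, and then (4) gives $u(0)=o(M)$. Hence
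$$
V(0)\le C\big(1+\log M+\|u(0)\|\big)=o(M).
$$

By the proof of Theorem 1, $V(t)$ tends to its value at an equilibrium of the capped network. There, the logit formula gives
$$
(r^k)^\top u^k\le\min_{P\in\mathcal P_k}u_P+\eta_k^{-1}\log|\mathcal P_k|\le(\hat r^k)^\top u^k+C.
$$
Therefore $\sum_ex_e=\sum_Pq_{P,0}T_P\le\sum_e\hat y_e\tau_e^M(x_e)+C$. By (10), all transit times at this equilibrium are at most $C$. Its value of $V$ is
$$
\sum_e\int_0^{x_e}\log\frac{\tau_e^M(x_e)}{\tau_e^M(\xi)}\,d\xi-\sum_k\lambda_kS_k\ge-C.
$$
Integrating (8), we obtain
$$
\int_0^\infty D\,dt=o(M).\tag{11}
$$

*Step 4: large transit times are asymptotically constant.* Put $t=t_M+Ms$ for $s\ge0$. As functions of $s$, the quantities $x_{P,i}/M$ and $\tau_e^M(x_e)/M$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly to functions $\bar x_{P,i}$ and $\bar\tau_e$, with $\max_e\bar\tau_e(0)=1$. We claim that every $\bar\tau_e$ is constant.

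Let $s_0>0$ and $\bar\tau_e(s_0)>0$. Since $\tau_e$ is Lipschitz, $\bar x_{P,i}(s_0)>0$ for some pair $(P,i)$ located on $e$. For large $M$, on an interval $I$ around $s_0$, we thus have $\tau_i/M\ge c$ and $q_i\ge x_i/M\ge c$. For the later links $j>i$ of $P$, almost everywhere,
$$
\frac{dq_j}{ds}=\frac M{\tau_j}\big(q_{j-1}-(1+\dot\tau_j)q_j\big)\ge\frac M{\tau_j}\big(q_{j-1}-Cq_j\big).
$$
Here $M/\tau_j\ge1$. So $q_{j-1}\ge c$ on $[s_1,s_2]$ implies $q_j(s)\ge(c/C)(1-e^{-C(s-s_1)})$ there. Shrinking $I$ around $s_0$ and decreasing $c$ finitely many times, we get $q_j\ge c$ on $I$ for all $j\ge i$.

Set $\rho_j:=w_{j+1}/w_j$. By (11), $\int_I\varphi(\rho_j)\,ds\to0$ for $j\ge i$. For every $\gamma>0$ we have $|\rho-1|\le\gamma+C_\gamma\varphi(\rho)$, so $\rho_j\to1$ in $L^1(I)$. Along a further subsequence, $w_i=\prod_{j\ge i}\rho_j^{-1}\to1$ almost everywhere on $I$. Moreover,
$$
\frac d{ds}\log d_i=\frac M{\tau_i}(1-\rho_i)\to0\quad\text{in }L^1(I).
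$$
Since $\tau_i=d_i/w_i$, the limit $\bar\tau_e$ is constant on $I$. A continuous function on $\mathbb R_{\ge0}$ that is locally constant at every interior point where it is positive is constant. This proves the claim.

*Step 5: contradiction.* In the variable $s$, the kernels in (2) have tails bounded by $e^{-(s'-s)}$, and $\kappa_h$ has mean $h/M$. Hence $T_P/M$ and $u_P/M$ converge locally uniformly to the constant $\sum_{e\in P}\bar\tau_e$. If $P$ does not minimize this constant within its class, then $\sigma_P\to0$ locally uniformly, and (3) gives $r_P\to0$ for each $s>0$. By (7) and (10), for each $s>0$,
$$
\limsup_{M\to\infty}\frac d{ds}\frac Z{M^2}\le\sum_e\hat y_e\bar\tau_e-\sum_e(\hat y_e+\delta)\bar\tau_e\le-\delta.
$$
These derivatives are uniformly bounded. By Fatou's lemma, $Z/M^2$ decreases by at least $\delta s-o(1)$ on $[0,s]$. For large $s$, this contradicts $0\le Z\le CM^2$. ∎

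### D. Asymptotic stability and feedback form

Forecasts are defined through the future of the trajectory. Near a free-flow equilibrium, they can generically be generated from the current state.

**Proposition 2.** Let Assumption 1 hold and let $h\ge1/\varepsilon_k$ for all $k$. Fix a steady state $(x^*,r^*)$ with $r^*>0$ such that each $\tau_e$ is $C^1$ near $x_e^*$ and $f_e'(x_e^*)>0$. For each vector $\eta>0$, choose a bias that makes this state an equilibrium.

1. For every $\eta$, convergence to $(x^*,r^*)$ under an $h$-forecast is exponential.
2. For almost every $\eta$, there is a $C^1$ feedback $u=U(x,r)$ near $(x^*,r^*)$ that makes it locally exponentially stable and generates an $h$-forecast from every nearby state.

*Proof.* Linearize the equation for $z$, with each $r^k$ restricted to its simplex, and mark perturbations by tildes. The Jacobian is affine in $\eta$. Let $m$ be the dimension of $(x,r)$.

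We first show that the linearization of (1) with $\tilde r=0$ is Hurwitz. Consider
$$
E:=\frac12\sum_{P,i}\frac{\tilde x_{P,i}^2}{x_{P,i}^*}-\frac12\sum_e\frac{\tau_e'}{\tau_e}\tilde x_e^2.
$$
The condition $f_e'>0$ means $x_e^*\tau_e'/\tau_e<1$, so $E$ is positive definite by the Cauchy–Schwarz inequality. Its gradient is $v_{P,i}=\tilde q_{P,i}/q_{P,0}^*$. With $v_{P,0}=0$,
$$
\dot E=-\frac12\sum_Pq_{P,0}^*\Big(v_{P,n_P}^2+\sum_{i=1}^{n_P}(v_{P,i}-v_{P,i-1})^2\Big),
$$
which is negative definite. At $\eta=0$, the Jacobian is thus block triangular with a Hurwitz $(x,r)$ block. The eigenvalues of the $(d,u)$ block are $1/\tau_{P,i}$ and $1/h$. The stable subspace has dimension $m$ and is a graph over $(x,r)$.

Now let $\eta>0$. At the equilibrium, $\nabla V=0$, because $w=1$, $x_{P,i}/d_{P,i}=\lambda_kr_P$, $r=\sigma$ and $u=b+T$. Expanding (8) to second order shows that $\tilde w=0$ along every periodic or constant solution of the linearization. Then $\tilde d$, $\tilde u$, $\tilde r$ and $\tilde x$ are successively seen to be constant. For a constant solution,
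$$
0\le\sum_ef_e'\tau_e'\tilde x_e^2=\sum_k\lambda_k(\tilde r^k)^\top\tilde u^k=-\sum_k\frac{\lambda_k}{\eta_k}\sum_{P\in\mathcal P_k}\frac{\tilde r_P^2}{r_P^*}.
$$
So $\tilde r=0$, and the whole solution vanishes. The equilibrium is therefore hyperbolic for every $\eta>0$, and by continuity it has $m$ stable eigenvalues.

By the stable manifold theorem, solutions that converge to it do so exponentially, on a $C^1$ manifold tangent to the stable subspace. Convergence of $(x,r)$ implies convergence of $z$ by (2) and (4). This proves part 1.

Let $B(\eta)$ be the stable spectral projector followed by the projection onto $(x,r)$. The function $\det(BB^\top)$ is real analytic and is nonzero near $\eta=0$, hence nonzero almost everywhere. For these $\eta$, the local stable manifold is a graph over $(x,r)$, and we let $U$ be its $u$-component. Bounded solutions of (6) coincide with the integrals (2) and (4), so the closed-loop signals are forecasts. ∎

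### E. Necessity of the look-ahead

For $h<1/\varepsilon$, the last term of (8) changes sign. The next result shows that convergence then fails, and that no other choice of weights restores it.

**Theorem 3.** Let $\varepsilon>0$ and let $\kappa$ be any averaging rule with look-ahead $h<1/\varepsilon$. Consider networks with one class, inertia time $1/\varepsilon$ and two routes, satisfying Assumptions 1 and 2 and having a unique equilibrium for $b=0$.

1. For some such network and some $\eta$, there is a truthful $\kappa$-forecast whose trajectory is periodic and nonconstant.
2. If $\kappa=\kappa_h$, then for some such network and some $\eta$, almost every initial state admits no truthful $h$-forecast under which the state converges.

*Proof.* Let $\lambda=2$, $L>0$ and $n\in\mathbb N$. Route 1 consists of $n$ links with $\tau(\xi)=L/(2n)+\xi/2$. Route 2 is a single link with $\tau(\xi)=\max\{L,\xi/2\}$. All capacities equal $2$. The even split, with density $L/n$ on each link of route 1 and density $L$ on route 2, gives both routes travel time $L$. It is the unique equilibrium by Proposition 1. Near it, the travel time of route 2 is constant.

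On route 1, the equilibrium values are $\tau=L/n$, $\tau'=1/2$ and $f'=n/(2L)$. With $s$ now denoting the Laplace variable, (1) and (6) linearize to
$$
(1+2Ls/n)\tilde q_i=\tilde q_{i-1},\qquad(1-Ls/n)\tilde T_i=\tilde T_{i+1}+(L/n)\tilde q_i.
$$
Put $\zeta:=[(1-Ls/n)(1+2Ls/n)]^{-1}$. The transfer function from the route's inflow to its travel time is
$$
H_n(s)=\frac Ln\sum_{i=1}^n\zeta^i=\frac{1-\zeta^n}{s(1-2Ls/n)}.
$$
As $n\to\infty$, it converges to $H(s):=(1-e^{-Ls})/s$, locally uniformly in $(s,L)$ and with derivatives. Furthermore,
$$
|H_n(\mathrm i\omega)|\le\frac2{|\omega|},\qquad H(\mathrm i\omega)=\frac{2\sin(\omega L/2)}{\omega}\,e^{-\mathrm i\omega L/2}.\tag{12}
$$
Let $y:=u_1-u_2$. At frequency $\omega$, the linearization of (4) is
$$
\Big(1+\frac\eta2G(\omega)H_n(\mathrm i\omega)\Big)y=0,\qquad G(\omega):=\frac{\int e^{\mathrm i\omega\theta}\kappa(d\theta)}{1+\mathrm i\omega/\varepsilon}.\tag{13}
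$$

*Part 1.* Since $G(\omega)=1-\mathrm i(1/\varepsilon-h)\omega+o(\omega)$, we have $\operatorname{Im}G<0$ on some interval $(0,\omega_1]$. Choose $g$ with $(1+\omega_1^2/\varepsilon^2)^{-1/2}<g<1$, and let $\omega_0$ be the largest solution of $|G|=g$. Then $0<\omega_0<\omega_1$, and $|G(\omega)|\le g$ for $\omega\ge\omega_0$. Write $G(\omega_0)=ge^{-\mathrm i\beta}$ with $0<\beta<\pi$.

At $L=2(\pi-\beta)/\omega_0$, the number $G(\omega_0)H(\mathrm i\omega_0)$ is negative, and its argument has nonzero derivative in $L$. At every harmonic $m\omega_0$ with $m\ge2$, the product $GH$ has strictly smaller modulus, because $|\sin m\beta|<m\sin\beta$. Set $a_m(L):=G(m\omega_0)H_n(\mathrm im\omega_0)$. By the convergence of $H_n$ and the bound in (12), for a large fixed $n$ there is $L_*$ with
$$
a_1(L_*)<0,\qquad\operatorname{Im}a_1'(L_*)\ne0,\qquad|a_m(L_*)|<|a_1(L_*)|\quad(m\ge2).
$$
Also $a_0(L_*)=L_*>0$. Put $\eta_*:=-2/a_1(L_*)$.

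Let $X$ be the Banach space of continuous $2\pi/\omega_0$-periodic functions. For small $y\in X$, solve successively for the periodic routing ratio, densities and travel times near equilibrium. Each is governed by a scalar equation with a hyperbolic linearization, so it depends smoothly on $(y,\eta,L)$. Condition (4) becomes
$$
F(y,\eta,L):=y+L-\int T_{1}(\cdot+\theta)\,\kappa(d\theta)=0,
$$
where $T_1$ is the travel time of route 1. We have $F(0,\eta,L)=0$. The derivative $F_y(0,\eta,L)$ is the identity plus a compact operator, and it multiplies the $m$th harmonic by $1+\eta a_m(L)/2$. At $(\eta_*,L_*)$, it therefore annihilates the first harmonics and is an isomorphism of the subspace $X_0$ of functions with no first harmonic.

As in the standard proof of Hopf bifurcation [15], consider
$$
\alpha^{-1}F\big(\alpha(\cos\omega_0t+\psi),\eta,L\big)=0,\qquad\psi\in X_0.
$$
The left-hand side extends smoothly to $\alpha=0$, where it vanishes at $(\psi,\eta,L)=(0,\eta_*,L_*)$. Its derivative in $\psi$ is an isomorphism of $X_0$. Its derivatives in $\eta$ and $L$ span the first harmonics, since $a_1$ is real and nonzero while $a_1'$ is not real. The implicit function theorem gives a solution for each small $\alpha\ne0$. The corresponding $y$, and hence $r$, is periodic and nonconstant.

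*Part 2.* Take $L=2/\varepsilon$. Let $K_n(s):=H_n(s)/[(1-hs)(1+s/\varepsilon)]$, with limit $K$. Consider the equation for $z$, omitting $u$ if $h=0$. At $\eta=0$, its Jacobian is hyperbolic with $n+2$ stable eigenvalues, and $n+2$ is the dimension of $(x,r)$. The feedback through $y$ has rank one and multiplies the characteristic polynomial by $1+\eta K_n(s)/2$.

The function
$$
\chi(\omega):=\omega L/2+\arctan(\omega/\varepsilon)-\arctan(h\omega)
$$
has positive derivative, since $L/2>h$. By (12), $K(\mathrm i\omega)$ is real and nonzero at $\omega>0$ exactly when $\chi(\omega)$ is a multiple of $\pi$. At such frequencies,
$$
K(\mathrm i\omega)=\frac{2\operatorname{Im}G(\omega)}\omega=-\frac{2(1/\varepsilon-h)}{(1+h^2\omega^2)(1+\omega^2/\varepsilon^2)}.
$$
So the first crossing of the negative real axis lies strictly to the left of all others, and the argument of $K$ has negative derivative there. By the convergence of $H_n$ and (12), the same holds for $K_n$ when $n$ is large.

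As $\eta$ increases from zero, the first eigenvalues to reach the imaginary axis thus form a single simple pair. They satisfy $ds/d\eta=-K_n/(\eta K_n')$. Its real part is positive, because $\operatorname{Re}(K_n'/K_n)=\frac d{d\omega}\arg K_n(\mathrm i\omega)<0$. For slightly larger $\eta$, the equilibrium is hyperbolic with only $n$ stable eigenvalues.

If the state converges under a truthful forecast, then $z$ converges to this equilibrium. Hence $z(0)$ lies in a countable union of locally Lipschitz images of the $n$-dimensional local stable manifold. The projection of this set onto the $(n+2)$-dimensional state space has measure zero. ∎

Theorems 1–3 answer Problem 1. For a common inertia time $1/\varepsilon$, the least look-ahead is exactly $1/\varepsilon$. Among exponential rules, convergence holds on all networks if and only if $h\varepsilon\ge1$, and these forecasts exist under Assumption 2.

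## IV. Illustrative Example

### A. Information design

A platform may prefer an operating point with lower total travel time than the truthful equilibrium. Fix $h\ge\max_k1/\varepsilon_k$. Define the *credibility loss* of an arbitrary signal as
$$
\sup_{t,P}\Big|u_P(t)-\int T_P(t+\theta)\,\kappa_h(d\theta)\Big|.
$$
For a steady state with $r^*>0$ and route times $T_P^*$, put
$$
g_P:=T_P^*+\frac{\log r_P^*}{\eta_k},\qquad\Delta:=\frac12\max_k\max_{P,P'\in\mathcal P_k}(g_P-g_{P'}).
$$

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $(x^*,r^*)$ be a steady state with $r^*>0$ that satisfies (9). From every initial state, the least credibility loss among signals that make the state converge to $(x^*,r^*)$ equals $\Delta$.

*Proof.* Let $b_P:=c_k-g_P$, where $c_k$ is the midpoint of the range of $g$ on $\mathcal P_k$. Then $\|b\|_\infty=\Delta$, and the target is an equilibrium for $b$. An $h$-forecast with this bias exists by Theorem 2. It makes the state converge to the target by Theorem 1 and Proposition 1.

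Conversely, suppose that a signal with loss less than $\Delta'$ achieves convergence. Then $T_P(t)\to T_P^*$. For large $t$ and all $P,P'\in\mathcal P_k$,
$$
\sigma_P\le e^{\eta_k(T_{P'}^*-T_P^*+2\Delta')}\,\sigma_{P'}.
$$
By (3), $r$ is an exponential average of $\sigma$ up to a vanishing term, so $r^*$ satisfies the same linear inequalities. Thus $g_P-g_{P'}\le2\Delta'$, and $\Delta\le\Delta'$. ∎

Steering the network to the target from any state therefore costs no more credibility than holding it there.

### B. Instantaneous information versus forecasts

Take $\lambda=\varepsilon=1$. Route 1 has two links, with $\tau_1(\xi)=\max\{1,\xi/2\}$ and $\tau_2(\xi)=1+\xi$. Route 2 has one link, with $\tau_3(\xi)=\max\{3,\xi/2\}$. For every $\eta$, the unique truthful equilibrium is $r^*=(1/2,1/2)$ and $x^*=(1/2,1,3/2)$.

Under the instantaneous information $u_P=\sum_{e\in P}\tau_e(x_e)$, the linearized $(x_1,x_2,r_1)$ dynamics have characteristic polynomial
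$$
(s+1)^2(s+1/4)+\eta/4.
$$
By the Routh–Hurwitz criterion, the equilibrium is unstable for $\eta>25/2$. In contrast, for every $\eta$ and every $h\ge1$, a truthful $h$-forecast exists from each initial state. Under every such forecast, the state converges exponentially to $(x^*,r^*)$.

## V. Conclusion

On networks of well-mixed links without spillback, bounded and exponentially weighted forecasts guarantee convergence to the set of equilibria precisely when they look ahead by at least the drivers' inertia time. No averaging rule with a shorter look-ahead gives this guarantee. With finite capacities and strictly feasible demand, the forecasts exist from every initial state.

Producing a forecast requires a model of the network and of the drivers. We have not established that forecasts are unique or efficiently computable, and the feedback form is local. We also make no claim about unbounded solutions of (4). These questions, and the effect of spillback, remain open.
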